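# The Beta Law Survives Convex Fitting: Exact Coverage Certificates Without a Calibration Split

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction bound is fitted once and then used many times, so its user needs the distribution of its miss rate $V$ over training samples. For a constant bound at the $k$-th largest of $n$ observations, this is Wilks's law $\mathrm{Beta}(k,n+1-k)$. For quantile regression, where every observation influences the fitted surface, published guarantees are averages, asymptotic limits or uniform-convergence bounds. We show that the Beta law survives convex fitting. If a convex program misses at most $k$ of any $n+1$ points under leave-one-out, exchangeability gives $\mathbb EV\le k/(n+1)$. Our *Beta upgrade theorem* shows that $V$ is in fact stochastically smaller than $\mathrm{Beta}(k,n+1-k)$. This holds for every data distribution, dimension and convex penalty, and every convex loss minimized at zero residual. For quantile regression with $d$ coefficients at miss level $\alpha$, it places $V$ between the uniform order statistics of ranks $\lceil t\rceil$ and $\lfloor t\rfloor+d$, where $t=\alpha(n+1-d)$. For non-integer $t$, both ranks are best possible for $d$ up to order $n/\log n$. A second theorem shows that the observed leave-one-out count obeys the same binomial inequality as an independent test set. The proofs attach a polynomial to each train–test split and show that these polynomials are linearly independent.

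## 1 Introduction

**Motivating application.** Consider a service that reports an upper bound $\hat f(x)$ on an outcome $Y$. The outcome may be a nonconformity score, in which case the bound defines a prediction set. A *miss* is an outcome above the bound. The operator wants a *certificate*: with probability $1-\delta$ over the training sample, the miss rate $V$ is at most $\varepsilon$. For a constant bound, the Beta law supplies an exact certificate (Wilks, 1941; Vovk, 2012). A constant bound treats easy and hard inputs alike, however, so one often fits $\hat f$ by quantile regression (Koenker & Bassett, 1978; Jung et al., 2023; Gibbs et al., 2025a).

**The challenge.** Wilks's argument ranks the observations by a score fixed in advance. A regression learns its ranking from those same observations, and deleting any one of them can move the whole surface. Leave-one-out counting still controls $\mathbb EV$. For general algorithms, though, such control can give essentially nothing beyond Markov's inequality (Bian & Barber, 2023; Aden-Ali et al., 2023).

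**Problem formulation.** We ask for the counterpart of Wilks's law for a fitted surface. Given $n$, $d$ and $\alpha$, what are the stochastically largest and smallest laws of $V$ over all data distributions? More generally, when does a leave-one-out count carry an exact certificate?

**State of the art.** Published results leave a gap between exactness and generality (Table 1, Appendix C). For quantile regression, Duchi (2025) bounds the coverage error by a term of order $\sqrt{d\log n/n}$, uniformly over a class of weight functions. Bai et al. (2021) compute its limit in a Gaussian linear model. Gibbs et al. (2025b) prove asymptotic consistency of leave-one-out corrections. Exact multivariate laws come from scenario optimization (Campi & Garatti, 2008; Romao et al., 2020; Calafiore, 2026). They rely on a distinguished subset that determines the decision, so that the other observations can be deleted without effect. Quantile regression lacks this property.

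**What we propose.** We propose fitting on all the data and correcting the level by a fixed number of ranks. Write $U_{(k)}\sim\mathrm{Beta}(k,n+1-k)$, and write $\preceq$ for stochastic order. If $Y$ is continuous given $X$ and $\alpha(n+1-d)$ is not an integer, we prove
$$
U_{(j)}\ \preceq\ V\ \preceq\ U_{(j+d-1)},\qquad j=\lceil\alpha(n+1-d)\rceil. \tag{1}
$$
Each coefficient beyond the intercept therefore costs at most one rank.

**Advantages of the proposed method.** Equation (1) contains no unspecified constant and needs no model, moment or stability condition. At $d=1$ it is Wilks's law. At $j=1$ its upper end is the law of Campi & Garatti (2008). Both ends are attained up to an error exponentially small in $n/d$, apart from a polynomial factor. Because it controls the whole distribution from both sides, it also gives a central limit theorem valid along every sequence of data distributions.

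**What is borrowed and what is new.** The counting bound for quantile regression follows Koenker & Bassett (1978) and Gibbs et al. (2025b). Our linear algebra adapts the general-position method for set pairs (Lovász, 1977; Frankl, 1982; Alon & Kalai, 1985) and the construction of bases from shellings (Kind & Kleinschmidt, 1979). For losses that vanish on a half-line, results of our type belong to scenario theory, and we claim no novelty there. The contribution is the exact theory for losses that act on both sides of the surface, together with the sharpness of (1).

**Organization.** Section 2 fixes the model, Section 3 gives the procedures, and Section 4 states the guarantees. Appendices A and B contain the proofs.

## 2 Problem formulation

**One convex program.** Observations are $Z_i=(X_i,Y_i)\in\mathcal X\times\mathbb R$. A fixed measurable feature map $\phi$ takes values in a separable real Hilbert space $\mathcal H$. For $\theta\in\mathcal H$ and a finite index set $T$, put
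$$
r_i(\theta)=Y_i-\langle\theta,\phi(X_i)\rangle,\qquad F_T(\theta)=R(\theta)+\sum_{i\in T}\ell(r_i(\theta)).
$$

**Assumption 1 (Convexity).** The loss $\ell:\mathbb R\to[0,\infty)$ is convex with $\ell(0)=0$. The penalty $R:\mathcal H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. Every $F_T$, including $F_\emptyset$, attains its minimum.

This assumption is in force throughout. The fit $\theta_T$ is the minimizer of least norm. The same $R$ is used for every $T$. Examples include least squares, the lasso, Huber regression, and linear or kernel quantile regression.

**What is counted.** Write $[s]=\{1,\dots,s\}$. We train on $[n]$ and test on $m\ge1$ further points. The *leave-one-out count* and the *batch miss count* are
$$
K_s=\#\{i\le s:\ r_i(\theta_{[s]\setminus i})\ge0\},\qquad
M_m=\#\{n<i\le n+m:\ r_i(\theta_{[n]})>0\}.
$$
Counting ties in $K_s$ removes any need for continuity in the upper bounds. For i.i.d. data, the miss rate is
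$$
V=\mathbb P\{r_{n+1}(\theta_{[n]})>0\mid Z_1,\dots,Z_n\}.
$$

**The reference laws.** For $1\le k\le n$, let $U_{(k)}$ be the $k$-th smallest of $n$ independent uniforms on $[0,1]$. Then
$$
\mathbb P(U_{(k)}>\varepsilon)=\mathbb P\{\mathrm{Bin}(n,\varepsilon)\le k-1\}. \tag{2}
$$
Given $U_{(k)}$, let $H_k\sim\mathrm{Bin}(m,U_{(k)})$. This is the law of the batch miss count of split conformal prediction (Marques F., 2025). Integrating over $U_{(k)}$ gives
$$
\mathbb P(H_k=b)=\binom{b+k-1}{b}\binom{m-b+n-k}{m-b}\Big/\binom{n+m}{m}. \tag{3}
$$

**Quantile regression.** The application to quantile regression uses one further assumption.

**Assumption 2.** The data are i.i.d., and the law of $Y$ given $X$ has no atoms. The loss is $\ell(r)=\max\{(1-\alpha)r,-\alpha r\}$ with $\alpha\in(0,1)$. The vector $\phi(X)$ lies almost surely in a fixed subspace of dimension $d\le n$. There is an unpenalized intercept: some $\theta^\circ$ satisfies $\langle\theta^\circ,\phi(X)\rangle=1$ almost surely and $R(\theta+s\theta^\circ)=R(\theta)$ for all $\theta$ and $s\in\mathbb R$.

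**Scope.** The guarantees concern one side of one fitted surface. An interval built from two surfaces can be certified by splitting $\varepsilon$ and $\delta$ between them.

## 3 Proposed method: rank-corrected fitting

### 3.1 Correct the level, then fit on everything

Let $k\le n$ be the largest integer with $\mathbb P\{\mathrm{Bin}(n,\varepsilon)\le k-1\}\le\delta$. This is the rank a constant bound would use. If $k\ge d$, fit quantile regression on all $n$ points at level
$$
\alpha=\frac{k-d+1/2}{n+1-d}. \tag{4}
$$
For example, $n=2000$, $\varepsilon=.10$ and $\delta=.05$ give $k=178$. With $d=20$, the corrected level is $\alpha\approx.080$.

### 3.2 In high dimension, count before deploying

When $d$ is large or infinite, or the loss is different, fix a list of $J$ convex programs. Also fix $k\ge0$ with $\mathbb P\{\mathrm{Bin}(n,\varepsilon)\le k\}\le\delta/J$. Fit each program on all the data. Deploy any fit whose count satisfies $K_n\le k$, and abstain if there is none.

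## 4 Theoretical guarantees

There are three main results. Theorem 4.1 treats a leave-one-out count that is bounded in advance. Theorem 4.2 treats a count that is observed. Theorem 4.3 identifies the extreme laws for quantile regression.

### 4.1 A leave-one-out bound upgrades to a Beta law

**Theorem 4.1 (Beta upgrade).** *Let $Z_1,\dots,Z_{n+m}$ be exchangeable and let $1\le k\le n$. If $K_{n+1}\le k$ almost surely, then*
$$
M_m\preceq H_k,\qquad\text{and, for i.i.d. data,}\qquad V\preceq U_{(k)}.
$$
*If instead $K_{n+1}\ge k$ and $r_{n+1}(\theta_{[n]})\ne0$ almost surely, both inequalities are reversed.*

**Why it holds: splits behave like monomials.** Fix the $n+m$ points. There are $\binom{n+m}{m}$ train–test splits, and equally many monomials of degree $m$ in $n+1$ variables. We give each split a product of $m$ linear forms, one for each test point. A missed point contributes a form in the first $k$ variables only. Convexity forces these products to be a basis. Splits with at least $b$ misses therefore cannot outnumber monomials with degree at least $b$ in the first $k$ variables. By (3), the fraction of such monomials is $\mathbb P(H_k\ge b)$. Appendix A.4 gives the details.

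**Why it matters: the usual marginal argument is enough.** The bound $K_{n+1}\le k$ is what one proves in order to obtain $\mathbb EV\le k/(n+1)$. For a convex program, the same bound yields every tail guarantee of split conformal prediction at rank $k$.

### 4.2 The observed count works like a test set

**Theorem 4.2 (Binomial certificate).** *Let the data be exchangeable, and fix $0\le k\le n-1$. For every $b$,*
$$
\mathbb P(K_n\le k,\ M_m\ge b)\le\mathbb P(H_{k+1}\ge b).
$$
*For i.i.d. data and every $\varepsilon\in(0,1)$,*
$$
\mathbb P(K_n\le k,\ V>\varepsilon)\le\mathbb P\{\mathrm{Bin}(n,\varepsilon)\le k\}. \tag{5}
$$

**Why it matters: fitting adds nothing to the error probability.** Suppose $R$ is finite at only one point and there are no ties. Then nothing is learned, and $K_n\sim\mathrm{Bin}(n,V)$. Letting $V\downarrow\varepsilon$ shows that (5) cannot be improved. Thus an infinite-dimensional fit obeys the same sharp inequality as a predictor that never saw the data.

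### 4.3 The extreme laws for quantile regression

**Theorem 4.3 (Beta sandwich).** *Put $t=\alpha(n+1-d)$, $k_-=\lceil t\rceil$ and $k_+=\lfloor t\rfloor+d$.*

*(a) Under Assumption 2,*
$$
U_{(k_-)}\preceq V\preceq U_{(k_+)},\qquad H_{k_-}\preceq M_m\preceq H_{k_+}.
$$

*(b) Let $t\notin\mathbb Z$, $\mathcal H=\mathbb R^d$ and $R=0$. For each choice of sign, some distribution satisfying Assumption 2 has*
$$
W_1(V,U_{(k_\pm)})\le Cn^2e^{-cn/d},
$$
*where $W_1$ is the Wasserstein distance between laws. In particular, if $d\le c'n/\log n$, neither rank in (a) can be improved by one. The positive constants $C,c,c'$ depend only on $\alpha$.*

### 4.4 Corollaries, and two changes that void the guarantee

**Corollary 4.4.** *Parts (a)–(d) hold under Assumption 2. Part (e) needs only i.i.d. data.*

*(a) Corrected level. The fit at level (4) satisfies $\mathbb P(V>\varepsilon)\le\delta$.*

*(b) Universal limit. If $\alpha$ is fixed and $d=o(\sqrt n)$, then $\sqrt n\,(V-\alpha)$ converges in law to $N(0,\alpha(1-\alpha))$. The distribution, features and penalty may change arbitrarily with $n$.*

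*(c) Groups. Let $G\subseteq\mathcal X$ satisfy $\mathbf 1_G=\langle\theta^G,\phi\rangle$, with $R$ invariant along $\theta^G$. Condition on which training points lie in $G$ and on all training points outside $G$. If their number $n_G$ inside $G$ is at least $d_G=\dim\operatorname{span}\phi(G)$, the miss rate within $G$ obeys Theorem 4.3(a) with $(n_G,d_G)$ in place of $(n,d)$.*

*(d) Full conformal prediction. Consider the set of Gibbs et al. (2025a), which accepts $y$ if it lies on or below the surface refitted with $(x,y)$ included. Its training-conditional miss rate is stochastically at most $U_{(k_+)}$.*

*(e) Selection. The procedure of Section 3.2 deploys a fit with miss rate above $\varepsilon$ with probability at most $\delta$.*

The condition in (b) is sharp. If $d/\sqrt n\to a>0$ with $t\notin\mathbb Z$, the examples in Theorem 4.3(b) shift the limiting mean to $(1-\alpha)a$ and $-\alpha a$.

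**Two changes void the guarantee.** Both examples use $\phi\equiv1$ and squared loss.

*Dropping convexity.* Let $Y\equiv0$, $R(2)=0$, $R(-1)=3n-3/2$, and $R=\infty$ elsewhere. The fit is $2$ on $n-1$ points and $-1$ on $n$ points. Hence $K_n=0$ while $V=1$.

*Moving the threshold away from the minimum of the loss.* Let $Y\equiv-1$ and $R(\theta)=\theta^2$. After fitting $s$ points, the residual is $-1/(s+1)$. No leave-one-out residual exceeds $-1/(n+1/2)$, yet every test residual does.

## 5 Conclusion

Convexity turns leave-one-out counting into an exact distributional guarantee. For quantile regression, the extreme laws of the miss rate are those of two order statistics about $d$ ranks apart. We have not determined the best bound of the form (5) that holds simultaneously over $k$, or an exact joint law for the two ends of a fitted interval. Union bounds give valid certificates in both cases.

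## Appendix A. Proofs for general convex programs

Fix $N=n+m$ observations. We bound the fraction of $n$-subsets $T\subseteq[N]$ for which an event occurs when $T$ is the training set. By exchangeability, the probability of that event is the expected value of this fraction.

### A.1 Reduction to a regular program

Call the program *regular* if:

- $R$ is strongly convex;
- $\ell$ is continuously differentiable and vanishes only at $0$;
- $r_i(\theta_T)\ne0$ for all $T\subseteq[N]$ and $i\notin T$.

**Lemma A.1.** *There is a regular program, with perturbed responses, in which every nonzero residual $r_i(\theta_T)$ of the original program keeps its sign.*

*Proof.* First add $\tau\|\theta\|^2$ to $R$, and let $\theta_T^\tau$ be the resulting unique minimizer. Comparing it with $\theta_T$ gives
$$
\|\theta_T^\tau\|\le\|\theta_T\|,\qquad F_T(\theta_T^\tau)\le F_T(\theta_T)+\tau\|\theta_T\|^2.
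$$
By weak lower semicontinuity, every weak cluster point as $\tau\downarrow0$ minimizes $F_T$ and has norm at most $\|\theta_T\|$. It therefore equals $\theta_T$, so all residuals converge. There are finitely many pairs $(i,T)$. Fix $\tau$ small enough to preserve every nonzero sign.

Next move each response by at most $\rho$, and replace the loss by
$$
\ell_\rho(r)=\min_s\Big\{\ell(s)+\frac{(r-s)^2}{2\rho}\Big\}+\rho r^2.
$$
The first term is the Moreau envelope of $\ell$. Thus $\ell_\rho$ is convex and continuously differentiable, vanishes only at $0$, and tends to $\ell$ locally uniformly as $\rho\downarrow0$.

The new minimizers stay in a fixed ball, because the losses are nonnegative and the penalty is coercive. On that ball the loss terms converge uniformly. Strong convexity then forces the minimizers to converge to $\theta_T^\tau$. Fix $\rho$ small enough to preserve the signs for every such move of the responses.

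Finally, for $i\notin T$ the fit on $T$ does not depend on $Y_i$. Given the other responses, only one value of $Y_i$ makes its residual zero. By Fubini's theorem, almost every move gives a regular program. ∎

This reduction cannot increase a leave-one-out count, and it cannot decrease a batch miss count. It therefore suffices to prove our counting bounds for regular programs. We assume regularity until Section A.6.

### A.2 Splitting each loss in two

Let $E=[N]\times\{+,-\}$. For $e=(i,s)\in E$, define the *half-loss*
$$
h_e(\theta)=\ell(r_i(\theta))\,\mathbf 1\{s\,r_i(\theta)>0\}.
$$
It is nonnegative, convex and differentiable, since $\ell(0)=\ell'(0)=0$. For a set $D\subseteq E$ of deleted halves, put
$$
\Phi_D=R+\sum_{e\notin D}h_e,\qquad v(D)=\min\Phi_D.
$$
Each $\Phi_D$ has a unique minimizer. Each $F_T$ has this form, with both halves deleted for every $i\notin T$. Write $v_T=\min F_T$.

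**Locality.** *Adding or deleting halves that vanish at the minimizer changes neither the minimizer nor the minimum.* For addition, this follows from nonnegativity. For deletion, note that a half has zero gradient wherever it vanishes. If the reduced objective were smaller at another point, it would decrease at a linear rate along the segment towards that point. So would the original objective, a contradiction.

**Lemma A.2 (A point cannot change its own sign).** *For $i\in T$, the residual $r_i(\theta_T)$ is nonzero and has the sign of $r_i(\theta_{T\setminus i})$.*

*Proof.* If $r_i(\theta_T)=0$, locality gives $\theta_T=\theta_{T\setminus i}$, contradicting regularity. If the two signs are opposite, some $\theta$ on the segment between the two fits has $r_i(\theta)=0$. By convexity,
$$
F_T(\theta)=F_{T\setminus i}(\theta)\le F_{T\setminus i}(\theta_T)<F_T(\theta_T),
$$
which is impossible. ∎

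Let $\sigma_i(T)$ be the sign of $r_i(\theta_T)$, and define
$$
A_T=\{(i,\sigma_i(T)):i\in T\},\qquad B_T=\{(i,\sigma_i(T)):i\notin T\}.
$$
The halves that are positive at $\theta_T$ are exactly those in $A_T\cup B_T$. By Lemma A.2, the number of plus signs in $A_T$ is the leave-one-out count of $T$. The number of plus signs in $B_T$ is the number of held-out misses.

Say that $D\subseteq E$ *belongs to* $T$ if $B_T\subseteq D$ and $A_T\cap D=\emptyset$.

**Lemma A.3 (Structure of the splits).**

*(a) If $D$ belongs to $T$, then $\theta_T$ minimizes $\Phi_D$ and $v(D)=v_T$.*

*(b) Every $D\subseteq E$ belongs to some $T$.*

*(c) If $|T|=|T'|$, $T\ne T'$ and $v_T\le v_{T'}$, then $B_T\cap A_{T'}\ne\emptyset$.*

*(d) Every nonempty $W\subseteq[N]$ has an element $j$ with $A_{W\setminus j}\subset A_W$.*

*Proof.* (a) The objectives $\Phi_D$ and $F_T$ differ only in halves that vanish at $\theta_T$. Apply locality.

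(b) Let $\theta$ minimize $\Phi_D$. Let $T$ consist of those $i$ for which no half $(i,s)\in D$ is positive at $\theta$. Then $F_T$ and $\Phi_D$ differ only in halves that vanish at $\theta$, so $\theta_T=\theta$. The definition of $T$ now says that $D$ belongs to $T$.

(c) Suppose the intersection is empty. Then $D=B_T\cup B_{T'}$ belongs to $T'$. By (a),
$$
\Phi_D(\theta_T)\le\Phi_{B_T}(\theta_T)=v_T\le v_{T'}=\min\Phi_D.
$$
Uniqueness gives $\theta_T=\theta_{T'}$. Any $i\in T'\setminus T$ then supplies an element of $B_T\cap A_{T'}$, a contradiction.

(d) Choose $j\in W$ to maximize $v_{W\setminus j}$. For $i\in W\setminus j$, apply (c) with $T=W\setminus i$ and $T'=W\setminus j$. Since $T'\setminus T=\{i\}$, we get $\sigma_i(W\setminus j)=\sigma_i(W\setminus i)$. By Lemma A.2, the latter equals $\sigma_i(W)$. ∎

### A.3 One polynomial for each split

Fix $1\le\kappa\le n$ and variables $\xi_1,\dots,\xi_{n+1}$. For each $i\in[N]$, choose a linear form $L_{(i,+)}$ in the first $\kappa$ variables and a linear form $L_{(i,-)}$ in all the variables. We require:

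**(G)** *Any $n+1$ of these forms, of which at most $\kappa$ have a plus sign, are linearly independent.*

For each such selection, the determinant is a nonzero polynomial in the coefficients, since the selected forms could be distinct coordinates. There are finitely many selections, so generic coefficients satisfy (G).

For $D\subseteq E$, put $p_D=\prod_{e\in D}L_e$. Let $\mathcal P$ be the space of homogeneous polynomials of degree $m$. Its dimension is $\binom{n+m}{m}=\binom Nn$.

**Lemma A.4 (Counting).** *Let $\mathcal T$ be a family of $n$-subsets whose polynomials $p_{B_T}$ are linearly independent. At most $\binom Nn\,\mathbb P(H_\kappa\ge b)$ members of $\mathcal T$ have $b$ or more held-out misses.*

*Proof.* For such a member, $p_{B_T}$ has at least $b$ plus factors. It therefore lies in the span of the degree-$m$ monomials having degree at least $b$ in $\xi_1,\dots,\xi_\kappa$. The number of monomials having degree exactly $a$ in those variables is
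$$
\binom{a+\kappa-1}{a}\binom{m-a+n-\kappa}{m-a}.
$$
Sum over $a\ge b$ and use (3). ∎

### A.4 Proof of the batch bound in Theorem 4.1

By exchangeability, almost surely every $(n+1)$-subset has leave-one-out count at most $k$. This remains true after Lemma A.1. Take $\kappa=k$.

**Step 1: large training sets span all linear forms.** Let $|W|\ge n+1$. Repeated use of Lemma A.3(d) gives a set $W'\subseteq W$ of size $n+1$ with $A_{W'}\subseteq A_W$. The set $A_{W'}$ has at most $k$ plus signs. By (G), the forms $\{L_e:e\in A_W\}$ span all linear forms.

**Step 2: every product reduces to the splits.** Put
$$
\mathcal S=\operatorname{span}\{p_{B_T}:|T|=n\}.
$$
We claim that $p_D\in\mathcal S$ for every $D\subseteq E$ of size $m$. Otherwise, choose a counterexample with the smallest $v(D)$.

By Lemma A.3(b), $D$ belongs to some $W$. Since $B_W\subseteq D$, we have $|W|\ge n$. If $|W|=n$, then $D=B_W$ and $p_D\in\mathcal S$. Hence $|W|\ge n+1$, and there is an element $e\in D\setminus B_W$.

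By Step 1, we can write $L_e=\sum_{f\in A_W}c_fL_f$. Since $A_W\cap D=\emptyset$, each set $D_f=(D\setminus e)\cup\{f\}$ has size $m$, and
$$
p_D=\sum_{f\in A_W}c_f\,p_{D_f}.
$$
The element $e$ lies outside $A_W\cup B_W$, so $h_e(\theta_W)=0$. In contrast, $h_f(\theta_W)>0$. Lemma A.3(a) gives
$$
v(D_f)\le\Phi_{D_f}(\theta_W)=v(D)-h_f(\theta_W)<v(D).
$$
By minimality, every $p_{D_f}$ lies in $\mathcal S$. So does $p_D$, a contradiction.

**Step 3: the splits form a basis.** For $|T|=n$, let $q_T=\prod_{i\notin T}L_{(i,-)}$. Step 2 gives $q_T\in\mathcal S$. Let $w_T\ne0$ be a common zero of the $n$ forms $L_{(i,-)}$ with $i\in T$.

By (G), $q_T(w_T)\ne0$. If $T'\ne T$, any $i\in T'\setminus T$ gives a factor of $q_T$ that vanishes at $w_{T'}$. Thus the $\binom Nn$ polynomials $q_T$ are independent, and $\mathcal S=\mathcal P$.

The $\binom Nn$ polynomials $p_{B_T}$ therefore span a space of dimension $\binom Nn$, so they are independent. Lemma A.4 and exchangeability give $M_m\preceq H_k$. ∎

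### A.5 Proof of the batch bound in Theorem 4.2

Take $\kappa=k+1$. Let $\mathcal T$ consist of the $n$-subsets with leave-one-out count at most $k$. For $T\in\mathcal T$, choose a common zero $z_T\ne0$ of the $n$ forms indexed by $A_T$.

For every $e\in B_T$, the set $A_T\cup\{e\}$ has at most $\kappa$ plus signs. By (G), $L_e(z_T)\ne0$. Hence $p_{B_T}(z_T)\ne0$.

Order $\mathcal T$ by nondecreasing $v_T$. If $T$ precedes $T'$, Lemma A.3(c) gives $p_{B_T}(z_{T'})=0$. The evaluation matrix is triangular with nonzero diagonal, so the polynomials are independent. Apply Lemma A.4 and exchangeability. ∎

### A.6 Miss rates and reversed inequalities

Return to the original program. For i.i.d. data, $M_m/m\to V$ almost surely. Also $H_\kappa/m\to U_{(\kappa)}$ in law, and this limit has no atoms. For any event $\mathcal A$ determined by the training sample, Fatou's lemma gives
$$
\mathbb P(\mathcal A,\ V>\varepsilon)\le\liminf_m\mathbb P(\mathcal A,\ M_m>\varepsilon m).
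$$
Taking $\mathcal A$ to be the sure event gives $V\preceq U_{(k)}$ in Theorem 4.1. Taking $\mathcal A=\{K_n\le k\}$ and using (2) gives (5).

For the reversed inequalities, replace $(Y,\phi,\ell(r))$ by $(-Y,-\phi,\ell(-r))$. Every fit is unchanged and every residual is negated. In the absence of ties, the new count is $n+1-K_{n+1}\le n+1-k$. Thus
$$
m-M_m\preceq H_{n+1-k},\qquad 1-V\preceq U_{(n+1-k)}.
$$
The right-hand sides have the laws of $m-H_k$ and $1-U_{(k)}$. This completes Theorems 4.1 and 4.2. ∎

## Appendix B. Quantile regression and the corollaries

### B.1 Proof of Theorem 4.3(a)

We have $1\le k_-\le k_+\le n$. Let $W=[n+1]$ and $\phi_i=\phi(X_i)$.

Given the covariates, the responses are independent and have no atoms. Hence every leave-one-out residual is nonzero almost surely. Moreover, any $d+1$ feature vectors satisfy a nontrivial linear relation, which their responses almost surely violate. So $\theta_W$ interpolates at most $d$ points.

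The loss is finite and continuous, so the subdifferential sum rule applies. It gives multipliers $\eta_i\in\partial\ell(r_i(\theta_W))\subseteq[-\alpha,1-\alpha]$ with $\sum_i\eta_i\phi_i\in\partial R(\theta_W)$. Every subgradient of $R$ is orthogonal to $\theta^\circ$. Therefore $\sum_i\eta_i=0$.

The same optimality condition shows that $\eta_i\phi_i\in\partial F_{W\setminus i}(\theta_W)$. Hence
$$
0\ge F_{W\setminus i}(\theta_{W\setminus i})-F_{W\setminus i}(\theta_W)\ge\eta_i\langle\phi_i,\theta_{W\setminus i}-\theta_W\rangle,
$$
which gives
$$
\eta_i\,r_i(\theta_{W\setminus i})\ \ge\ \eta_i\,r_i(\theta_W)\ \ge\ 0. \tag{6}
$$
The sign relation in (6) is Proposition 3.1 of Gibbs et al. (2025b).

Put $I_i=\mathbf 1\{r_i(\theta_{W\setminus i})>0\}$. By (6), $I_i=1$ implies $\eta_i\ge0$, and $I_i=0$ implies $\eta_i\le0$. There are two cases.

- If $i$ is not interpolated, then $\eta_i\in\{-\alpha,1-\alpha\}$, so $I_i-\alpha-\eta_i=0$.
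- If $i$ is interpolated, then $I_i-\alpha-\eta_i\in[-\alpha,1-\alpha]$.

Summing over $i$ yields
$$
-\alpha d\le K_{n+1}-\alpha(n+1)\le(1-\alpha)d.
$$
Thus $t\le K_{n+1}\le t+d$, and so $k_-\le K_{n+1}\le k_+$. Apply both directions of Theorem 4.1. ∎

### B.2 Proof of Theorem 4.3(b)

If $d=1$, then $k_-=k_+$ and (a) is an equality in law. Let $d\ge2$ and $j=k_-$, so that $k_+=j+d-1$.

**The distribution.** Put $\gamma=(1-\alpha)/2$. Independently draw $Y$ and $S$ uniformly from $[0,1]$, and a class $g$ uniformly from $[d-1]$. Call the point *low* if $Y\le\gamma$ and *high* otherwise. For $\Lambda>1$, set
$$
X=\phi(X)=\big(1,\ \Lambda^S\,\mathbf 1\{Y\le\gamma\}\,\mathbf e_g\big)\in\mathbb R^d,
$$
where $\mathbf e_g$ is a coordinate vector of $\mathbb R^{d-1}$. Given $X$, the response is uniform on $[0,\gamma]$ or on $(\gamma,1]$. Assumption 2 therefore holds.

Draw $n+1$ points. Let $\mathcal E$ be the event that each class has at least two low points and that at least $j+1$ points are high. A point is high with probability $\alpha+\gamma$, and $j\le\alpha(n+1)+1$. A union bound and Hoeffding's inequality give
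$$
\mathbb P(\mathcal E^c)\le(d-1)(n+1)e^{-\gamma n/(d-1)}+\exp\Big\{-\frac{2(\gamma(n+1)-1)_+^2}{n+1}\Big\}\le\frac C2n^2e^{-cn/d}.
$$

**The leave-one-out fits.** Work on $\mathcal E$ and leave out a point $i$. In each class, call the remaining low point with the largest $S$ its *leader*. Divide that class's feature coordinate by the leader's value, and rescale its coefficient accordingly. As $\Lambda\to\infty$, the leader of class $g$ has feature vector $(1,\mathbf e_g)$. The other $n+1-d$ training vectors tend to $(1,0)$.

Since $t\notin\mathbb Z$, the limiting objective has a unique minimizer. Its intercept $\beta_0$ is the $j$-th largest response among the non-leaders, and it interpolates every leader. At least $j$ high points remain, so $\beta_0>\gamma$ and every slope is negative. When finite convex functions on $\mathbb R^d$ converge pointwise to a function with a unique minimizer, their minimizers converge to it. For all large $\Lambda$, we therefore have:

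- If $i$ is high, it is missed exactly when $Y_i$ is among the $j$ largest of the $n+1$ responses.
- If $i$ is low and has the largest $S$ among the low points of its class, its prediction tends to $-\infty$. It is missed.
- For every other low point, the prediction tends to $\beta_0>Y_i$. It is not missed.

Thus $K_{n+1}=j+d-1=k_+$ for all large $\Lambda$, almost surely on $\mathcal E$.

**From the mean to the law.** Exchangeability gives $\mathbb EV=\mathbb EK_{n+1}/(n+1)$. By Fatou's lemma,
$$
\liminf_{\Lambda\to\infty}\mathbb EV\ \ge\ \frac{k_+}{n+1}-\mathbb P(\mathcal E^c).
$$
Part (a) gives $V\preceq U_{(k_+)}$, so
$$
W_1(V,U_{(k_+)})=\frac{k_+}{n+1}-\mathbb EV.
$$
A large $\Lambda$ gives the claimed bound for $k_+$.

For $k_-$, run the construction at level $1-\alpha$ and negate the responses. This replaces $V$ by $1-V$, and the upper rank at level $1-\alpha$ is $n+1-k_-$.

Finally, for small enough $c'$, the condition $d\le c'n/\log n$ makes the bound smaller than $1/(n+1)$. The means of consecutive order statistics differ by exactly $1/(n+1)$. Hence neither rank can be improved. ∎

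### B.3 Proof of Corollary 4.4

(a) At level (4), $t=k-d+1/2$, so $k_+=k$. Apply Theorem 4.3(a) and (2).

(b) Both ranks equal $\alpha n+o(\sqrt n)$. By (2) and the binomial central limit theorem, both $\sqrt n\,(U_{(k_\pm)}-\alpha)$ have the stated limit. The distribution function of $V$ lies between theirs.

(c) Under the conditioning, the points in $G$ are i.i.d. from the law of $Z$ given $X\in G$. Absorb the losses of the other points into $R$. The new penalty is convex and invariant along $\theta^G$, which acts as an intercept on $G$. Theorem 4.3(a) applies.

(d) A full-conformal miss means $r_{n+1}(\theta_{[n+1]})>0$. Then $\eta_{n+1}=1-\alpha$, and (6) gives $r_{n+1}(\theta_{[n]})>0$. So the full-conformal miss rate is at most $V$.

(e) Apply (5) to each program and take a union bound. ∎

## Appendix C. Related work

**Table 1.** Guarantees for the miss rate of a fitted bound.

| Approach | Setting | Conclusion |
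|---|---|---|
| Wilks (1941); Vovk (2012) | One threshold on a fixed score | Exact Beta law |
| Campi & Garatti (2008); Romao et al. (2020) | Convex constraints, possibly with structured discarding | Sharp Beta bounds |
| Campi & Garatti (2023); Paccagnan & Tirlea (2026); Calafiore (2026); *Foundations and Limits* (2026) | Decision determined by a compression set or boundary | Sharp bounds or laws in terms of its size |
| Gibbs et al. (2025a) | Quantile regression refitted at each test point | Coverage averaged over training samples |
| Jung et al. (2023); Duchi (2025) | Quantile regression | Uniform-convergence bounds |
| Bai et al. (2021); Gibbs et al. (2025b) | Quantile regression with $d$ proportional to $n$ | Asymptotic bias and corrections |
| Liang & Barber (2025) | Stable algorithms | Bounds involving stability parameters |
| This paper | Any program satisfying Assumption 1 | Sharp Beta and binomial bounds |

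Duchi (2025) controls a whole class of weight functions simultaneously. Our results determine the extreme laws for one population or group, and do not replace that uniform statement. Counting subsamples through their optimal bases is familiar from randomized geometric optimization (Gärtner & Welzl, 2001). Splitting each loss in two is what makes such counting available when covered observations also influence the fit.
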